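# Directed Steiner Tree Without Dense Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the difficulty of the directed Steiner tree problem (DST) comes from its special case, set cover (SC). To a rooted digraph we attach a parameter $d$, the largest edge density obtained by contracting disjoint out-trees that avoid the root. It is bounded on planar and minor-free graphs, and on some classes that exclude no minor. It is also bounded on every class whose included SC instances, without duplicate elements, have bounded average set size. For $n$ nodes and $k$ terminals we prove two integrality gap bounds. The relaxation that covers the terminals fractionally by rooted trees has gap $O(d)$, which is tight. The standard cut relaxation has gap $O(d^3\log^2 k)$. We obtain randomized algorithms with factor $O(d^3\log^2k)$ in polynomial time, $O(d\log k/\log\log k)$ in quasi-polynomial time, and $O(dj^2)$ in time $n^{O(jk^{1/j})}$ for every integer $j\ge1$. Thus, for bounded $d$ and with superpolynomial time, DST can be approximated below the logarithmic threshold of SC. If deleting the root leaves a planar graph, we get factor $O(\log k)$ in polynomial time. Finally, we show that the gap of the cut relaxation can be exponential in the treewidth.

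(*Keywords:* Directed Steiner tree; Set cover; Integrality gap; Approximation algorithm)

## 1. Introduction

An instance of the *directed Steiner tree problem* (DST) consists of a digraph $G=(V,E)$ on $n$ nodes, nonnegative integer arc costs $c$, a root $r$, and a set $T\subseteq V-r$ of $k$ terminals reachable from $r$. An *out-tree* is a tree whose arcs point away from one node, its *top*. An *$r$-tree* is an out-tree with top $r$. We seek a cheapest $r$-tree containing $T$, and write $OPT$ for its cost. We assume $k\ge4$ and $OPT>0$. Logarithms are binary, and running times omit a polynomial factor in the input length.

We use two relaxations. The first is the *cut relaxation*, on which the primal-dual algorithms for DST are based:

$$(LP)\qquad \min\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad \sum_{e\in\delta^-(S)}x_e\ge1\ \ \text{for all } S\subseteq V-r \text{ meeting } T,\qquad x\ge0 .$$

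Here $\delta^-(S)$ is the set of arcs entering $S$. The second is the *tree-cover relaxation*, with a variable for each $r$-tree $F$:

$$(TP)\qquad \min\sum_{F}c(F)z_F\quad\text{s.t.}\quad \sum_{F\ni t}z_F\ge1\ \ \text{for all } t\in T,\qquad z\ge0 .$$

We have $OPT_{LP}\le OPT_{TP}\le OPT$. The dual of $(TP)$ asks for prices on the terminals such that no group pays more than the cost of its own cheapest tree.

The *set cover problem* (SC) is the case of DST in which the root has a priced arc to each set, and each set has free arcs to its elements. Approximating SC within some constant times $\log k$ is NP-hard [19].

General DST is harder. It has $O(k^\epsilon)$-approximations in polynomial time [6], and $O(\log^2k/\log\log k)$-approximations in quasi-polynomial time [13, 14]. A deterministic polynomial-time polylogarithmic approximation would imply FPT = W[1] (Hajiaghayi and Yun [15]; see also Belgi and Nutov [2]). The gap of $(LP)$ can be $\Omega(\sqrt k)$ [23] and $n^{\Omega(1)}$ [17].

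More is known for restricted graphs. On quasi-bipartite graphs the gap of $(LP)$ is $O(\log k)$ [10], and it is constant if a minor is also excluded [11]. For planar digraphs, Friggstad and Mousavi [12] gave a polynomial-time $O(\log k)$-approximation and asked about minor-free graphs. Chekuri et al. [7] proved a gap of $O(\log^2k)$ for planar digraphs, and gave an $O(\log^2 k)$-approximation for planar digraphs with many roots. These planar results rest on shortest-path separators.

Melkonian [18] observed that primal-dual algorithms did much worse in his experiments on SC than on other DST instances. He asked whether SC is what makes DST hard, and whether better guarantees hold on special cases that do not include SC.

We answer this question for the problem and its relaxations. In Section 2 we define a density parameter $d$. We show that it can be large only if $G$ includes an SC instance with distinct elements and large sets. We then prove the following for all digraphs. The algorithms are randomized, and the factors refer to expected cost.

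- The gap of $(TP)$ is $O(d)$, and this is tight. So the factor $\log k$, which the greedy method loses when it assembles a solution from trees of low cost per terminal, can be replaced by $d$.
- The gap of $(LP)$ is $O(d^3\log^2k)$, and a polynomial-time algorithm achieves this factor.
- Factor $O(d\log k/\log\log k)$ is achievable in quasi-polynomial time. Factor $O(dj^2)$ is achievable in time $n^{O(jk^{1/j})}$.
- If $G-r$ is planar, factor $O(\log k)$ is achievable in polynomial time. This improves the bound of [7] for many roots.

As far as we know, the constant gap of $(TP)$ is new even for planar digraphs. No separators or embeddings are used in the two gap bounds. We do not obtain a sublogarithmic factor in polynomial time. Also, our algorithms round linear programs: the original primal-dual algorithm of [18] can be off by a factor $\Omega(k)$ even when $d\le2$.

Several of our tools have well-known ancestors. Quasi-uniform sampling (Varadarajan [21], Chan et al. [5]) removes the logarithm for weighted set systems of low complexity. Browne and Chang [3] apply it to balls in planar graphs by contracting Voronoi cells. Those results concern fixed sets, whereas our trees cross one another and must be cut and reattached. Sampling from a relaxation whose variables are trees, and then updating it, goes back to Byrka et al. [4]. Our counting arguments follow Clarkson and Shor [9] and the sampling proof of the crossing lemma [1].

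Section 2 introduces $d$. Sections 3 and 4 treat $(TP)$ and $(LP)$. Section 5 gives the remaining algorithms, Section 6 gives bad examples, and Section 7 lists open problems.

## 2. Density and Set Cover

### 2.1 The Density of a Digraph

**Definition 1** *A family of* cells *is a family of node-disjoint out-trees in $G-r$. Two cells are* adjacent *if an arc of $G$ joins them, in either direction. The* density *$d$ of $G$ is the least positive integer such that every family of $m$ cells has at most $dm$ adjacent pairs.*

This is one of several ways to measure the density of directed minors; see [16] for a related one. Arcs at the root play no role, so instances with many roots are covered.

Contracting cells gives a minor of the underlying graph of $G-r$. Hence $d\le3$ if $G-r$ is planar, and $d\le w$ if it has treewidth $w\ge1$. If it has no $K_h$ minor, then $d=O(h\sqrt{\log h})$ [20].

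Bounded density does not require an excluded minor. Let $G-r$ consist of a directed path $v_1,v_2,\dots$ and a set of sinks. Each sink is entered from $v_i$ and $v_{f(i)}$, for some $i$ and one of $q$ increasing partial maps $f$. A cell is a single sink, or an interval with some sinks attached. Each map makes fewer than $2m$ pairs of intervals adjacent, so $d\le2q+3$. With the maps $i+s$ and $i+s^2$, these graphs contain subdivided three-dimensional grids, and so arbitrarily large clique minors.

### 2.2 Large Density Forces Set Cover

**Definition 2** *The graph $G$* includes *an SC instance if $G-r$ contains an out-tree $B_S$ for each set $S$ and a directed path $P_u$ for each element $u$, all node-disjoint, with an arc from $B_S$ to $P_u$ whenever $u\in S$. The instance is* twin-free *if no two elements lie in exactly the same sets. Let $\sigma$ be the maximum of $1$ and the average set sizes of all twin-free instances included in $G$.*

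To see the SC instance inside $G$, make these trees, paths and arcs free and delete all other arcs. Give the root an arc to the top of each $B_S$, at the price of $S$. Take the ends of the paths $P_u$ as terminals.

**Lemma 1** $d=O(\sigma\log(2\sigma))$.

**Proof:** Suppose $d\ge2$. Take $m$ cells with more than $(d-1)m$ adjacent pairs, and choose one arc for each pair. A random split shows that the cells can be divided into classes $A$ and $B$ so that at least a quarter of the chosen arcs go from $A$ to $B$. Call those arcs *entries*. The entries of one $B$-cell come from different $A$-cells. Trim each $B$-cell to the paths from its top to the heads of its entries, and discard $B$-cells without entries.

Consider the $B$-cells with at least two leaves. Make each leaf an element lying in two sets: its own cell with the leaves removed, and one $A$-cell that enters it. This is a twin-free included instance with at most $m$ sets, so it has at most $\sigma m/2$ elements. The $B$-cells therefore have at most $(1+\sigma/2)m$ leaves in total. They split into that many node-disjoint directed paths.

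Let $q=\lfloor\log\sigma\rfloor+3$, and call one of these paths *rich* if it receives at least $q$ entries. Go through the rich paths in turn. Each one chooses a collection consisting of at least half of the $A$-cells that enter it, different from all collections chosen earlier.

Suppose this fails for a path entered by a collection $C$. Then all subcollections of $C$ of size at least $|C|/2$ have been chosen. The paths that chose them form, with the cells of $C$, a twin-free instance of average set size at least $2^{|C|-2}>\sigma$. This is impossible.

So every rich path succeeds, and the choices define a twin-free instance with at most $m$ sets. Hence the rich paths receive at most $2\sigma m$ entries. Counting all entries gives $(d-1)/4\le q(1+\sigma/2)+2\sigma$. $\square$

All our upper bounds therefore apply to any class of graphs on which $\sigma$ is bounded.

## 3. Rounding Fractional Tree Covers

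### 3.1 Intuition Behind the Algorithm

Independent sampling from $(TP)$ covers most terminals quickly, but needs $\log k$ rounds to cover all of them. We show that one round of sampling at rate $O(d)$ halves the *cost* of the fractional solution, even if many terminals remain. The costs of the rounds then form a geometric series.

The sampled trees cut the other trees into branches. Each remaining terminal keeps the cheaper half of its branches, at twice their weight. A branch survives only if it shares a terminal with many branches at least as expensive. If this happened to many branches, a random family of them would give cells with too many adjacent pairs.

We sample in two stages. The first stage fixes the branches and their costs. The second, smaller stage supplies the randomness for the counting argument and changes few of the branches.

### 3.2 The Rounding Algorithm

Let $X$ be the set of nodes already reached from $r$. An *$X$-forest* consists of disjoint out-trees of $G-X$, each with one additional arc from $X$ to its top. Its nodes are the nodes of these out-trees.

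A *cover at $X$* is a list of $X$-forests $F_i$ with weights $0<z_i\le1$, such that each terminal outside $X$ lies in forests of total weight at least $1$. Its *value* is $Z=\sum_i z_ic(F_i)$. A solution of $(TP)$, with weights capped at $1$, is a cover at $\{r\}$.

Given $X_1\supseteq X$, the *branches* of $F_i$ are the components of $F_i-X_1$. The cost $c(Q)$ of a branch $Q$ is the cost of the arcs of $F_i$ with head in $Q$. If $t$ is a node of $F_i$ outside $X_1$, then $Q_i(t)$ denotes the branch containing it.

For a node set $Y$, let $Q[Y]$ be the set of nodes $v\in Q$ such that the path from the top of $Q$ to $v$, including its ends, avoids $Y$. It is empty or spans an out-tree. We say that $F_i$ is *intercepted for $t$* if $t\notin Q_i(t)[Y]$.

---

**Algorithm 3.1** One Round (input: a cover at $X$, with $T\not\subseteq X$)

1. Set $W\leftarrow\sum_iz_i$, $M\leftarrow\lceil48dW\rceil$ and $N\leftarrow2M-2$.
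2. Draw $7N$ indices independently, choosing $i$ with probability $z_i/W$. Buy these forests. Let $X_1$ be $X$ together with their nodes.
3. Draw $N$ more indices in the same way and buy these forests. Let $Y$ be their node set, and put $X_2\leftarrow X_1\cup Y$.
4. For each terminal $t\notin X_2$, list the forests containing $t$. Put the intercepted ones first, and then the others in nondecreasing order of $c(Q_i(t))$. The terminal *selects* the shortest initial part of the list with weight at least $1/2$.
5. For each $i$ and each terminal $t$ that selected $F_i$, take the part of the $F_i$-path to $t$ that starts at its last node in $X_2$. Let $F_i'$ be the union of these paths, and put $z_i'\leftarrow\min(1,2z_i)$.
6. Return $X_2$ and the forests $F'_i$ with weights $z'_i$.

---

All nodes of $X_2$ are reached by purchased arcs, and the output is a cover at $X_2$.

### 3.3 Theoretical Guarantee

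Fix the outcome $X_1$ of the first stage and a number $D>0$. Call a branch *heavy* if its cost is at least $D$. Let $h_i$ be the number of heavy branches of $F_i$, and put $H(D)=\sum_iz_ih_i$.

A heavy branch $Q$ *conflicts with $F_j$ given $Y$* if $Q[Y]$ meets $Q'[Y]$ for some heavy branch $Q'$ of $F_j$. Let $\kappa_{ij}(Y)$ be the number of heavy branches of $F_i$ that do so. We allow $i=j$.

**Lemma 2** *For the random set $Y$ of step 3,*

$$\mathbb E\sum_{i,j}z_iz_j\,\kappa_{ij}(Y)\le(2d+1)\,\frac WM\,H(D).\tag{1}$$

**Proof:** Make $2M$ independent draws $i_1,\dots,i_{2M}$ from the distribution $z_i/W$. Call the first $M$ positions $A$ and the others $B$. For $a\in A$ and $b\in B$, let $Y_{ab}$ be the node set of the forests in the remaining $2M-2$ positions. It is distributed as $Y$ and is independent of $i_a$ and $i_b$.

We form cells as follows, omitting empty ones.

- For $b\in B$ and each heavy branch $Q'$ of $F_{i_b}$, take $Q'[Y_b]$, where $Y_b$ is the node set of the forests in the other $B$-positions. These are the *$B$-cells*.
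- For $a\in A$ and each heavy branch $Q$ of $F_{i_a}$, take $Q[Y_a]$, where $Y_a$ consists of all $B$-cells and the forests in the other $A$-positions.

These out-trees are pairwise disjoint and avoid $r$.

Suppose a heavy branch $Q$ in position $a$ conflicts with $F_{i_b}$ given $Y_{ab}$, at a node $v$. Since $Y_b\subseteq Y_{ab}$, the node $v$ lies in a $B$-cell. Let $u$ be the first node of a $B$-cell on the path from the top of $Q$ to $v$. This path avoids $Y_{ab}$, so the cell containing $u$ belongs to position $b$.

If $u$ is the top of $Q$, then $a$ and $Q$ determine $b$. Otherwise the predecessor of $u$ lies in the cell of $Q$, so that cell is adjacent to a cell of position $b$. Different triples $(a,Q,b)$ of the second kind give different adjacent pairs. By Definition 1,

$$\sum_{a\in A,\,b\in B}\kappa_{i_ai_b}(Y_{ab})\le\sum_{a\in A}h_{i_a}+d\sum_{l=1}^{2M}h_{i_l}.$$

The expectation of the left side is $M^2/W^2$ times the left side of (1). The expectation of the right side is $(2d+1)MH(D)/W$. $\square$

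**Lemma 3** *Algorithm 3.1 buys arcs of expected cost at most $768dZ$. The cover it returns has expected value at most $Z/2$.*

**Proof:** Each draw has expected cost $Z/W$, and there are $8N\le768dW$ draws. This proves the first claim.

Call an arc of $F_i$ *severed* if the last node of $X_2$ on the $F_i$-path to its head is not in $X_1$. Call a branch $Q$ of $F_i$ *needed* if $Q=Q_i(t)$ for a terminal $t$ that selected $F_i$ and for which $F_i$ is not intercepted. Every arc of $F_i'$ is severed or has its head in a needed branch. We bound the two contributions separately.

Fix an arc of $F_i$, and condition on the multiset of all $8N$ draws. This determines $X_2$, and hence the last node $u$ of $X_2$ on the path to the head of the arc. If $u\in X$, the arc is not severed. Otherwise fix one draw containing $u$. By symmetry it belongs to the first stage with probability $7/8$, and then $u\in X_1$. So each arc is severed with probability at most $1/8$. The severed arcs therefore have expected $z$-weighted cost at most $Z/8$.

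Now fix $X_1$ and $D$. Let $Q$ be a heavy branch of $F_i$ that is needed because of $t$. In the list of $t$, the forests before $F_i$ have weight less than $1/2$. Those from $F_i$ on therefore have weight more than $1/2$. None of them is intercepted for $t$, and in each of them the branch containing $t$ is heavy. So $Q$ conflicts with forests of total weight more than $1/2$. By Lemma 2,

$$\mathbb E\sum_iz_i\,\bigl|\{\text{needed branches of }F_i\text{ of cost at least }D\}\bigr|\le2(2d+1)\frac WM H(D)\le\frac{H(D)}8 .$$

Integrate over $D>0$. The left side becomes the expected $z$-weighted cost of the needed branches. The integral of $H(D)$ is the $z$-weighted cost of all branches, which is at most $Z$.

The two contributions total at most $Z/4$, and $z_i'\le2z_i$. $\square$

**Theorem 1** *From an explicitly listed solution of $(TP)$ with value $Z$, a randomized polynomial-time algorithm finds a directed Steiner tree of expected cost at most $1537dZ$. In particular, $OPT\le1537d\cdot OPT_{TP}$.*

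**Proof:** Run Algorithm 3.1 for $\lceil\log k\rceil$ rounds, or until all terminals are reached. By Lemma 3 the purchases have expected cost at most $1536dZ$. The value $Z^*$ of the final cover has expectation at most $Z/k$.

Each remaining terminal lies in forests of total weight at least $1$, and so in a forest of cost at most $Z^*$. Buy one such forest per terminal. This adds at most $Z$ in expectation. The purchased arcs contain a directed Steiner tree.

Since $W$ never exceeds the number of forests, the running time is polynomial. If $d$ is unknown, try all values $1,\dots,n$ and keep the cheapest result. $\square$

## 4. The Cut Relaxation

### 4.1 From Prizes to Tree Covers

For prizes $\pi$ on the terminals, let $\pi(F)$ be the total prize of the terminals in $F$.

**Definition 3** *A* $\gamma$-oracle for the bound $L$ *receives integer prizes $0\le\pi_t\le2k$, not all zero. It returns an $r$-tree $F$ with $\pi(F)>0$ and $c(F)\le\gamma L\,\pi(F)/\pi(T)$.*

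The next lemma is a standard use of multiplicative weights; compare [22].

**Lemma 4** *With at most $k\lceil\log k\rceil$ calls to a $\gamma$-oracle for $L$, one can find a solution of $(TP)$ with value at most $4\gamma L$.*

**Proof:** Put $R=\lceil\log k\rceil$. A terminal that lies in $i$ of the trees returned so far has prize $2^{R-i}$ if $i<R$, and prize $0$ otherwise. Call the oracle until all prizes vanish. Give each returned tree weight $1/R$. The result is feasible, and there are at most $kR$ calls.

A call multiplies the total prize by at most $\exp(-\pi(F)/(2\pi(T)))$. The total starts at no more than $4^R$, and it is at least $1$ before the last call. So the ratios $\pi(F)/\pi(T)$ sum to at most $2R\ln4+1\le4R$. The returned trees cost at most $4R\gamma L$ in total. $\square$

By Theorem 1, a $\gamma$-oracle for $L$ therefore yields a directed Steiner tree of expected cost $O(d\gamma L)$.

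### 4.2 An Oracle from the Cut Relaxation

Let $x$ be an optimal solution of $(LP)$, with value $L$. We have $L>0$ because $OPT>0$. For each terminal $t$, decompose a unit flow from $r$ to $t$ bounded by $x$ into at most $|E|$ simple paths $P$, with amounts $f_P$. Give such a path the *weight* $f_P\pi_t/\pi(T)$. The weights of all paths sum to $1$.

As before, $X$ is the set of reached nodes. The *suffix* of $P$ is the part that starts at its last node in $X$, and $\ell(P)$ is the cost of the suffix. To *buy* $P$ is to buy its suffix and add the nodes of the suffix to $X$. This may shorten the suffixes of other paths.

---

**Algorithm 4.1** Path Interception

1. Set $X\leftarrow\{r\}$ and $h\leftarrow\lceil\log(4k)\rceil$. Declare the paths of cost at most $4L$ *live*.
2. For $D=4L,\,2L,\dots,4L/2^{h-1}$, do the following. Call a live path *long* if $\ell(P)>D/2$.
   - While the long paths have total weight more than $1/(4h)$, buy the long path whose purchase decreases this weight the most.
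   - Discard the paths that are still long.
3. For each terminal that has a live path, buy one of them. Return the purchased $r$-tree.

---

### 4.3 Theoretical Guarantee

We need to show that some purchase shortens many paths. The reason is that paths starting from a small fractional set of nodes must often meet.

**Lemma 5** *Let $Q$ be a random directed path in $G-r$, and let $t$ be its last node. Suppose there are numbers $y_v\ge 0$ with $\sum_vy_v\le s$ such that*

$$\Pr[Q\text{ starts at }v\mid t]\le y_v\quad\text{for all } v \text{ and all possible } t.\tag{2}$$

*Then some path in the support of $Q$ meets $Q$ with probability at least $1/(512d^2s)$.*

**Proof:** Let $\theta$ be the largest probability with which a path in the support meets $Q$. Put $\lambda=8d$ and $K=\lambda^2s$. Suppose, for a contradiction, that $\theta<1/(8K)$.

Let $a_v$ be the probability that $Q$ starts at $v$. Then $a_v\le\theta$. Replace $y_v$ by $y_v+sa_v$. Now (2) still holds, $y_v\ge sa_v$, and $\sum_vy_v\le2s$. Call $v$ *light* if $y_v\le1/\lambda$. At most $2\lambda s$ nodes are not light.

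Draw $t$, and then draw two paths $Q,Q'$ independently given $t$. Let $\Lambda(Q,Q')$ be the probability of this ordered pair. Let $\Lambda(u,v)$ be the probability that the two paths start at $u$ and $v$ respectively. Both functions are symmetric, and by (2),

$$\Lambda(u,v)\le a_uy_v\le y_uy_v/s.\tag{3}$$

The two starts are light and distinct with probability at least $1-4\lambda s\theta-1/\lambda\ge3/4$.

*A random graph.* Put each light node $v$ into a set $S$ independently with probability $\lambda y_v$. Then $\mathbb E|S|\le2\lambda s$. For each unordered pair of distinct nodes $u,v\in S$, independently create a *link* with probability $s\Lambda(u,v)/(y_uy_v)$. This is at most $1$ by (3). The link is a pair of paths drawn from $\Lambda$, conditioned on starting at $u$ and $v$.

A given pair $\{Q,Q'\}$ with distinct light starts becomes a link with probability $K\Lambda(Q,Q')$. So the expected number of links is between $3K/8$ and $K/2$.

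*Crossings.* Two links *cross* if a path of one meets a path of the other, and these two paths have different starts.

First consider links with four distinct starts. They occur independently. Two independent samples from $\Lambda$ contain meeting paths, one from each sample, with probability at most $4\theta$. Each unordered pair of links corresponds to eight orderings. So the expected number of crossing pairs of this kind is at most $K^2\theta/2$.

Next consider crossing links with one common start $u$. At least one of the two meeting paths does not start at $u$. Call it $R$, and let $R'$ be the other path of its link, so that $R'$ starts at $u$. Given that the other link is present, $\{R,R'\}$ is present with probability $K\Lambda(R,R')/(\lambda y_u)$.

By (2), the pairs $(R,R')$ in which $R$ meets that other link and $R'$ starts at $u$ have total $\Lambda$-probability at most $2\theta y_u$. Sum over the other link and its two starts. The expected number of crossing pairs of this kind is at most

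$$\frac K2\cdot2\cdot\frac{2K\theta}\lambda\le\frac{K^2\theta}2 .$$

No two links share both starts. So the expected number of crossing pairs is at most $K^2\theta<K/8$. Delete one link from each crossing pair. More than $K/4=2d\lambda s$ links remain in expectation.

*Cells.* In each remaining link, take a maximal pair of disjoint nonempty initial segments of its two paths. The paths have a common end, so one of the segments is not its whole path. By maximality, the next node of that path lies in the other segment. Hence an arc joins the two segments.

For $v\in S$, take the union of the segments starting at $v$. If it is nonempty, it has a spanning out-tree. These out-trees are disjoint, because no remaining links cross. Each remaining link gives a different adjacent pair of them. So at most $d|S|$ links remain, and $\mathbb E[d|S|]\le2d\lambda s$. This is a contradiction. $\square$

**Theorem 2** *Algorithm 4.1 runs in polynomial time. It returns an $r$-tree of cost $O(d^2\log^2k)\cdot OPT_{LP}$ that contains at least half of the total prize.*

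**Proof:** Each purchase in step 2 makes a long path short, so the running time is polynomial.

For each terminal, the $f$-average cost of its paths is at most $L$. Step 1 therefore discards weight at most $1/4$. Step 2 discards weight at most $h\cdot1/(4h)=1/4$. So the terminals with a live path in step 3 hold at least half of the prize.

In the phase for $D$, all live paths have $\ell(P)\le D$. After the last phase they have $\ell(P)\le L/k$, so step 3 costs at most $L$.

Consider a moment in the phase for $D$ when the long paths have weight $w>0$. Let $w_t$ be the sum of $f_P$ over the long paths of $t$. The long paths of terminals with $w_t\ge w/2$ have total weight at least $w/2$. Draw one of these paths $P$ with probability proportional to its weight.

View $P$ as a segment of length $c(P)$, and choose a uniformly random point in its last $D/2$ units. Let $Q$ be the part of $P$ that starts at the head of the arc containing this point. Then $c(Q)\le D/2<\ell(P)$, so $Q$ avoids $X$.

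Given $P$, an arc $e$ of $P$ contains the point with probability at most $2c_e/D$. Hence

$$\Pr[Q\text{ starts at }v\mid t]\le\frac4{wD}\sum_{e\in\delta^-(v)}c_ex_e .$$

Lemma 5 applies with $s=4L/(wD)$. It gives a path $Q_0$, contained in the suffix of a long path $P_0$, that meets $Q$ with probability at least $wD/(2048d^2L)$. If $Q$ meets $Q_0$, then buying $P_0$ makes $P$ short. So the best purchase decreases $w$ by at least $\alpha w^2$, where $\alpha=D/(4096d^2L)$.

Each purchase thus increases $1/w$ by at least $\alpha$, or makes $w$ zero. The phase ends after at most $4h/\alpha+1$ purchases, each of cost at most $D$. Its cost is at most $16384d^2hL+D$. Summing over the $h$ phases proves the bound. $\square$

**Theorem 3** *For every instance, $OPT=O(d^3\log^2k)\cdot OPT_{LP}$. A randomized polynomial-time algorithm finds a directed Steiner tree whose expected cost satisfies this bound.*

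**Proof:** By Theorem 2, Algorithm 4.1 is an $O(d^2\log^2k)$-oracle for $OPT_{LP}$. Apply Lemma 4 and Theorem 1. $\square$

## 5. Better Factors from Stronger Oracles

Theorem 1 can be combined with any oracle for the bound $OPT$. The oracle may work in the metric closure of $G$, because its output can be mapped back to $G$ before rounding. We use two published results.

- **Ghuge and Nagarajan [13, Theorem 1.1].** Given an integer budget $B$ and polynomially bounded prizes, one can find an $r$-tree of cost at most $B$ whose prize is within a factor $O(\log k'/\log\log k')$ of the best possible. For fixed $\epsilon>0$, the time is $(n\log B)^{O(\log^{1+\epsilon}k')}$. Here $k'$ is the number of nodes of an optimal tree in the metric closure, so $k'\le2k$ for us.
- **Chekuri et al. [7], in the proof of their Theorem 1.3.** In a planar digraph, the $r$-tree of minimum cost per terminal can be approximated within $O(\log k)$ in polynomial time.

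**Theorem 4** *DST has randomized algorithms with the following expected approximation factors:*

*(a) $O(d\log k/\log\log k)$ in time $n^{O(\log^{1+\epsilon}k)}$, for every fixed $\epsilon>0$;*

*(b) $O(dj^2)$ in time $n^{O(jk^{1/j})}$, for every integer $j\ge1$;*

*(c) $O(\log k)$ in polynomial time, if $G-r$ is planar.*

**Proof:** By Lemma 4 and Theorem 1, it suffices to give oracles for $OPT$ with $\gamma=O(\log k/\log\log k)$, $\gamma=O(j^2)$ and $\gamma=O(\log k)$ respectively.

For (a) and (b), try all powers of two $B\le2c(E)$, and keep the tree with the least cost per unit of prize. One choice has $OPT\le B<2\,OPT$. For this choice, replace $c_e$ by $\lceil nc_e/B\rceil$. An optimal tree now costs at most $2n$, and a tree of new cost $b$ has true cost at most $bB/n$.

(a) Apply the algorithm of [13] with budget $2n$.

(b) We use the recursive greedy method of Chekuri and Pál [8] with a large branching factor. Put $q=\lceil k^{1/j}\rceil$.

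Take an out-tree with at most $q^i$ designated terminals. It has at most $2q+1$ arc-disjoint subtrees among which these terminals can be distributed, with at most $q^{i-1}$ in each. To see this, take a lowest node whose subtree has more than $q^{i-1}$ unassigned terminals. Combine some of its child subtrees, and possibly the node itself, into a piece holding between $q^{i-1}/2$ and $q^{i-1}$ of them. Cut this piece off and repeat. What remains at the end is the last piece.

We define a procedure $A_i(v,b)$ that returns an out-tree with top $v$ and cost at most $ib$. It will collect at least $1/i$ of the prize of any $q^i$ or fewer terminals that lie in an out-tree with top $v$ and cost at most $b$.

The procedure $A_1$ enumerates all sets of at most $q$ terminals. An optimal tree for $O(q)$ prescribed nodes can be found in time $n^{O(q)}$, by enumerating its branch nodes and its shape.

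For $i>1$, enumerate all lists of at most $2q+1$ nodes $v_l$ that can be connected from $v$ at cost at most $b$. Also enumerate all nonnegative integer budgets $b_l$ with sum at most $b$. For each choice, buy a cheapest tree connecting the nodes $v_l$ from $v$. Then call $A_{i-1}(v_l,b_l)$ for each $l$ in turn, setting prizes to zero as they are collected. Return an out-tree spanning the union with the largest prize. Its cost is at most $b+(i-1)b$.

Let $\Phi^*$ be the prize of the target terminals. Consider the choice given by the tops and costs of the pieces above, and let $\Phi$ be the prize it collects. Each call gains at least $1/(i-1)$ of the prize of those terminals of its piece that are never collected. Thus $\Phi\ge(\Phi^*-\Phi)/(i-1)$, that is, $\Phi\ge\Phi^*/i$.

So $A_j(r,2n)$ collects prize at least $\pi(T)/j$ at true cost at most $4j\cdot OPT$. It runs in time $n^{O(jq)}$.

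(c) An optimal tree splits at $r$ into subtrees that each use one root arc. One of them has cost per unit of prize at most $OPT/\pi(T)$. For each root arc, delete the other arcs at $r$; the resulting graph is planar. Replace each terminal $t$ by $\pi_t$ new terminals, attached to $t$ by free arcs. There are at most $2k^2$ of them, and planarity is preserved. Apply the algorithm of [7] and keep the best tree. $\square$

For bounded $d$, parts (a) and (b) separate DST from SC. By [19], the factor in (a) for all SC instances would give randomized quasi-polynomial algorithms for NP. A constant factor for SC in the time of (b), for every fixed $j$, would give randomized algorithms for NP with time $2^{O(N^\delta)}$ on inputs of length $N$, for every $\delta>0$.

## 6. Bad Case Examples

### 6.1 The Dependence on the Density

Take $2m$ sets of unit cost. For each collection of $m$ sets, take one element lying in exactly those sets. Then $OPT=m+1$ and $OPT_{TP}\le2$. Every adjacent pair of cells involves a cell containing one of the $2m$ set nodes, so $d\le2m$. The gap of $(TP)$ is therefore at least $d/4$, and Theorem 1 is tight up to its constant.

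Since $d\le n$, the $n^{\Omega(1)}$ gap in [17] shows that the factor $d^3$ in Theorem 3 cannot be replaced by $d^{o(1)}$.

### 6.2 The Original Primal-Dual Algorithm

The bad example in [18, Section 2.4] contains two complete bipartite graphs of free arcs. Replace each by a new node, with free arcs from all its tails and to all its heads. The algorithm still buys $k/2$ expensive root arcs where two suffice. Now $G-r$ consists of internally disjoint paths between the two new nodes, so $d\le2$. Bounded density therefore does not help that algorithm.

### 6.3 The Cut Relaxation and Treewidth

The next example shows that $(LP)$, unlike $(TP)$, has no gap bound that is polynomial in $d$ alone.

**Theorem 5** *For every $m\ge1$ there is an acyclic instance with treewidth at most $4m+4$ and $\log k=\Theta(6^m)$ in which $OPT\ge OPT_{TP}\ge(7/6)^m\,OPT_{LP}$.*

**Proof:** We allow rational costs, which can be scaled to integers at the end. Call an instance a *$g$-gadget* if it has two properties:

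- $(LP)$ has a solution of cost $1$;
- reaching a fraction $\phi$ of the terminals costs at least $g\phi$.

A single arc of unit cost is a $1$-gadget. In a $g$-gadget we have $OPT_{TP}\ge g$, by averaging the constraints of $(TP)$. From a $g$-gadget $H$ with $k$ terminals we build a $(7g/6)$-gadget.

*A block.* A *state* is a quadruple of nodes $(a,b_1,b_2,b_3)$. Stage $0$ has one state, whose node $a$ is the root of the block. For $j=1,2,3$, attach to each state of stage $j-1$ a copy of $H$ rooted at its node $a$, with costs multiplied by $k^{-(j-1)}$.

For each terminal $t$ of this copy, create a state of stage $j$. Add free arcs from the four old nodes to the corresponding new nodes. Also add free arcs from $t$ to the new nodes $b_i$ with $i\ne j$. The terminals of the block are the $3k^3$ nodes $b_i$ of stage $3$.

Put capacity $1$ on the new free arcs. In each copy of $H$, use half of its fractional solution. Each terminal of the block receives flow $1/2$ from each of two stages. So the block has a fractional solution of cost $3/2$.

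Now take an integral solution that reaches a fraction $\phi$ of the terminals of the block. Each state of stage $3$ descends from three terminals of copies of $H$, one per stage. Let $\nu$ be the number of these that are reached. A copy of $H$ can be entered only at its root, so the solution costs at least $g$ times the average of $\nu$.

Let $\psi$ be the fraction of the state's own three terminals that are reached. If $\nu=0$ then $\psi=0$, and if $\nu=1$ then $\psi\le2/3$. In all cases $\nu\ge3\psi/2$ and $\nu\ge3\psi-1$. So the solution costs at least

$$g\cdot\max\{3\phi/2,\ 3\phi-1\}.\tag{4}$$

*Two levels of blocks.* Take one block. At each of its terminals attach another block, with costs divided by $3k^3$. Keep only the terminals of the second level. There is a fractional solution of cost $3$.

Suppose a solution reaches fractions $\phi_1\ge\phi_2$ of the terminals of the two levels. Apply the first bound of (4) to the first block. Apply the second bound to each second-level block whose root is reached. The cost is at least

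$$g\,(3\phi_1/2+3\phi_2-\phi_1)\ge 7g\phi_2/2 .$$

Dividing all costs by $3$ gives a $(7g/6)$-gadget with $9k^6$ terminals.

*Treewidth.* For each copy of $H$, add the four nodes of its state to every bag of a tree decomposition of $H$. Join this decomposition to the next one through a bag containing the old state, the terminal $t$, and the new state. Width $w$ becomes at most $\max(w+4,8)$. Gluing blocks at single nodes does not increase the width.

Repeating the construction $m$ times proves the theorem. $\square$

In these instances $d=O(\log\log k)$ and the gap is $\Omega((\log k)^{0.08})$. So no bound of the form $d^{O(1)}(\log k)^{o(1)}$ holds for $(LP)$.

## 7. Future Directions

- *A constant gap for the cut relaxation.* Is the gap of $(LP)$ bounded by a function of $d$? By Theorem 5, such a function must be at least exponential. By Theorem 1, it suffices to bound $OPT_{TP}/OPT_{LP}$.
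- *Sublogarithmic factors in polynomial time.* For bounded $d$, any polynomial-time $o(\log k)$-oracle would give such a factor. A constant oracle would give a constant factor.
- *A converse.* Large density does not by itself make a class hard, since vertex cover instances can have large $d$ and still admit factor $2$. Does the gap of $(TP)$ stay bounded whenever all included SC instances have bounded integrality gap?
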